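# Translation Equivariance Breaks the Curse of Dimensionality for Neural Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional neural processes rest on the idea that translation equivariance saves data. We determine how much it saves. Let tasks consist of $N$ noisy observations of a bounded, $\beta$-Hölder stochastic process at uniform inputs in $[0,1]^d$. If nothing else is known, bringing the neural process objective down to $\delta$ takes at least of order $\delta^{-1-d/(2\beta)}$ tasks. If the posterior prediction map is translation equivariant, then $\delta^{-1-d/(d+2\gamma)}$ tasks are necessary and, up to logarithms, sufficient, for an explicit $\gamma>0$. This is fewer than $\delta^{-2}$ in every dimension and at every smoothness. Moreover, for any input distribution, a number of tasks nearly linear in $d$ suffices. No Gaussianity, mixing, or parametric form of the process is assumed. The upper bounds are attained by minimising the usual training objective over a finite family of two-layer convolutional networks.

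**Outline.** Section 1 describes the problem, and Section 2 sets up notation. Section 3 gives a rate that does not deteriorate with the dimension. Section 4 finds the exact minimax exponents. Section 5 treats Gaussian predictions and unbounded processes, and Section 6 concludes. All proofs are in Appendix A.

**Attributions and relationship to prior work.** The framework is that of Bruinsma (2022), who proves consistency and asks how much data is needed (Section 3.6 there). Young (2026) lists the sample complexity of neural processes as open. Ching et al. (2026) study in-context learning against the worst-case regression rate, whereas our benchmark is the Bayes predictor of an unknown prior.

The closest results on symmetry are for kernel regression. There, a finite group effectively multiplies the sample size (Bietti et al., 2021), and a Lie group replaces the dimension by that of the quotient (Tahmasebi and Jegelka, 2023).

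Several of our tools are borrowed. Sampling from a convex hull is due to Maurey (Pisier, 1981), and sampling frequencies was used by Barron (1993) and Rahimi and Recht (2007). Our dyadic blocks are those of hyperbolic cross approximation (Dũng et al., 2018). Inequality (A.3) is standard in additive combinatorics (Tao and Vu, 2006), and we combine it with a telescoping sum as in multilevel Monte Carlo (Giles, 2008). Proposition 2.5 is a standard likelihood argument (Barron and Cover, 1991; Wong and Shen, 1995). Our main lower bound applies the method of Assouad (1983) to polyspectra (Brillinger, 1965).

## 1 Introduction

A neural process learns the *posterior prediction map* of an unknown prior from $M$ small data sets, called tasks. This map is translation equivariant exactly when the prior is stationary (Proposition 5.2; Bruinsma, 2022). Convolutional neural processes (Gordon et al., 2020) build in this symmetry.

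Counting dimensions suggests a modest gain. A task has $dN$ input coordinates, and translations remove only $d$ of them. On this view, the exponent in the learning rate should still tend to zero as $d$ grows or as the prior becomes rough.

We show that it does not. A posterior prediction map comes from a probability measure, and a stationary probability measure has a fixed amount of power to divide among frequencies. Only a few frequencies can matter, and the cost of identifying them is logarithmic in the number of candidates. Table 1.1 summarises the outcome.

Table 1.1: Number of tasks needed for error $\delta$, up to logarithms, at fixed $N$. The middle column is Theorem 4.1 with $p\ge N$. The last column is Theorem 3.1 and Proposition 3.3.

| Prediction map | As $\delta\to0$ | As $d\to\infty$ |
|---|---|---|
| General | $\delta^{-1-d/(2\beta)}$ | at least exponential in $d$ |
| Translation equivariant | $\delta^{-1-d/(d+2\gamma)}$ | at most linear in $d$ |

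For example, with $d=3$ and $\beta=\frac12$, the requirement falls from $\delta^{-4}$ to less than $\delta^{-7/4}$.

## 2 Technical Preliminaries

Fix $B>0$, $L\ge1$, $\beta\in(0,1]$, and $p\ge2$. A *prior* $\mu$ is the law of a jointly measurable real-valued process $f$ on $\mathbb R^d$.

**Assumption 2.1** (Regularity of prior). *For all $x,x'\in\mathbb R^d$,*
$$|f(x)|\le B\qquad\text{and}\qquad\|f(x)-f(x')\|_{L^p}\le L|x-x'|^\beta .$$

Let $\mathcal F$ be the collection of these priors, and let $\mathcal F_{\rm st}\subseteq\mathcal F$ consist of the strictly stationary ones. The Hölder condition is of the kind in Assumption 3.5 of Bruinsma (2022). We allow any $\beta\in(0,1]$, so discontinuous processes such as the sawtooth are included.

Let $\lambda$ be a known distribution on $[0,1]^d$, let $N\ge2$, and let $0\le n<N$. A *task* is generated by drawing $f\sim\mu$ and i.i.d. inputs $x_1,\dots,x_N\sim\lambda$, and adding independent $\mathcal N(0,1)$ noise to each $f(x_i)$ to obtain $y_i$. The first $n$ points form the context set $D$, and the others form the target set. Write $p_\mu$ for densities under this model and $q_\pi$ for the predictive density of a prediction map $\pi$. Given $M\ge2$ independent tasks, the neural process objective and its empirical version are
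$$\mathcal L_\mu(\pi)=\mathbb E\big[\mathrm{KL}\big(p_\mu(\,\cdot\mid \mathbf x^{(\rm t)},D),\,q_\pi(\,\cdot\mid \mathbf x^{(\rm t)},D)\big)\big],\qquad 
\mathcal L_M(\pi)=-\frac1M\sum_{i=1}^M\log q_\pi(\mathbf y_i^{(\rm t)}\mid\mathbf x_i^{(\rm t)},D_i).$$

**Definition 2.2** (Minimax risk). *For $\mathcal G\subseteq\mathcal F$, let*
$$\mathcal R_M(\mathcal G)=\inf_{\hat\pi}\sup_{\mu\in\mathcal G}\mathbb E[\mathcal L_\mu(\hat\pi)],$$
*where the infimum is over all measurable ways of turning $M$ tasks into predictive distributions.*

Our estimators use the following convolutional model.

**Model 2.3** (Template network). *Let $h_1,\dots,h_W\colon\mathbb R^d\to[-B,B]$ be measurable and $R$-periodic in every coordinate. The* template network *is the posterior prediction map of the stationary process $h_l(\,\cdot+t)$, with $l\in\{1,\dots,W\}$ and $t\in[0,R)^d$ uniform. Its posterior weights and mean map are*
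$$w_D(l,t)\propto\exp\sum_{(x,y)\in D}\Big(y\,h_l(x+t)-\tfrac12h_l(x+t)^2\Big),\qquad m(D)(x)=\sum_{l=1}^W\int w_D(l,t)\,h_l(x+t)\,\mathrm dt .$$

The exponent is a convolutional layer with $W$ output channels, applied to the data channel $\sum y\,\delta_x$ and the density channel $\sum\delta_x$. It is followed by a softmax over channels and positions, and then by a second convolution.

To compare priors, we place them in a Hilbert space. Let $\phi$ be the standard normal density, and set
$$\nu(y)=\phi(|y|+B),\qquad \mathbb H=L^2(\mathbb R,\mathrm dy/\nu(y)),\qquad \Lambda=2e^{(3B+1)^2/2},\qquad\Phi(a)=\phi(\,\cdot-a)/\Lambda .$$

**Definition 2.4** (Embedding of prior). *The* embedding *of $\mu$ is*
$$F_\mu(\mathbf x)=\mathbb E\big[\Phi(f(x_1))\otimes\dots\otimes\Phi(f(x_N))\big]=\Lambda^{-N}p_\mu(\,\cdot\mid\mathbf x),$$
*viewed as an element of $L^2(\lambda^N;\mathbb H^{\otimes N})$.*

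For a subset $\mathcal A$ of a Hilbert space, $H(\mathcal A,\varepsilon)$ is the logarithm of the least number of $\varepsilon$-balls that cover it. For a class of priors, $H(\mathcal G,\varepsilon)$ refers to its embeddings. In Sections 2 and 3, constants $c,C>0$ depend only on $B$.

**Proposition 2.5** (From entropy to risk). *Let $\mathcal G\subseteq\mathcal F$ and $\varepsilon\in(0,1]$, with $H(\mathcal G,\varepsilon)<\infty$. There is a finite family $\mathcal Q$ of posterior prediction maps such that a minimiser $\hat\pi$ of $\mathcal L_M$ over $\mathcal Q$ satisfies*
$$\sup_{\mu\in\mathcal G}\mathbb E[\mathcal L_\mu(\hat\pi)]\le C^N\log(2M)\Big(\varepsilon^2+\frac{1+H(\mathcal G,\varepsilon)}M\Big).$$
*If $\mathcal G\subseteq\mathcal F_{\rm st}$, then $\mathcal Q$ can be chosen to consist of template networks with $\lceil\varepsilon^{-2}\rceil$ channels.*

*Proof.* See Appendix A.1. □

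## 3 Breaking the Curse of Dimensionality

Our first theorem holds for every input distribution and is explicit in the dimension.

**Theorem 3.1** (Dimension-free exponent). *For every $\lambda$, there is a finite family of template networks over which a minimiser $\hat\pi$ of $\mathcal L_M$ satisfies*
$$\sup_{\mu\in\mathcal F_{\rm st}}\mathbb E[\mathcal L_\mu(\hat\pi)]\le C^N\log^3(2dLM)\bigg(\frac1{M^{1/3}}+\sqrt{\frac d{\beta M}}\bigg).$$

*Proof.* See Appendix A.2. □

The Hölder constant, and hence the size of the domain in units of the length scale, enters only through a logarithm. By equivariance, the same bound holds when $\hat\pi$ is tested on any translate of $\lambda$.

The theorem follows from an entropy bound.

**Proposition 3.2** (Entropy of stationary priors, part one). *For every $\lambda$ and $\varepsilon\in(0,1]$,*
$$H(\mathcal F_{\rm st},\varepsilon)\le CN\log^2(2dLN/\varepsilon)\big(\varepsilon^{-4}+d\beta^{-1}\varepsilon^{-2}\big).$$

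*Proof.* See Appendix A.2. □

For covariance functions, a bound of this kind follows from Barron's argument, because Bochner's theorem makes them mixtures of exponentials. Higher-order spectra have no such positivity. Our observation is that the second-order spectrum controls the $N$-point law *one variable at a time*. By symmetry, a single small set of frequencies then serves for all $N$ variables.

Neither stationarity nor the exponential dependence on $N$ can be removed from Theorem 3.1.

**Proposition 3.3** (Necessity). *Let $\lambda$ be uniform, $\beta=1$, and $L\ge8dB$.*

(1) *If $(M+1)N\le2^{d-1}$, then $\mathcal R_M(\mathcal F)\ge c$.*

(2) *If $N\ge C$, $d\ge CN$, and $M\le e^{cN}$, then $\mathcal R_M(\mathcal F_{\rm st})\ge c$.*

*Proof.* See Appendix A.2. □

## 4 Minimax Rates

In this section, $\lambda$ is uniform on $[0,1]^d$, and constants may depend on $d,N,\beta,p,B,L$. Define
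$$\gamma=\beta\,\frac{p\wedge N}{N-1}.$$

**Theorem 4.1** (Minimax rates).

(1) *For stationary priors,*
$$cM^{-\frac{d+2\gamma}{2d+2\gamma}}\le\mathcal R_M(\mathcal F_{\rm st})\le CM^{-\frac{d+2\gamma}{2d+2\gamma}}\log^C(2M).$$
*The upper bound is attained by minimising $\mathcal L_M$ over a finite family of template networks.*

(2) *For general priors, $\mathcal R_M(\mathcal F)\ge cM^{-\frac{2\beta}{2\beta+d}}$. If $p\ge N$, this is sharp up to a factor $C\log^C(2M)$.*

*Proof.* See Appendix A.3. □

The exponent in (1) always exceeds $\frac12$, whereas the exponent in (2) vanishes as $d/\beta\to\infty$. The upper bounds rest on the next proposition.

**Proposition 4.2** (Entropy of stationary priors, part two). *For $\varepsilon\in(0,1]$,*
$$H(\mathcal F_{\rm st},\varepsilon)\le C\varepsilon^{-2d/(d+2\gamma)}\log^C(3/\varepsilon).$$
*If $p\ge N$, then also $H(\mathcal F,\varepsilon)\le C\varepsilon^{-d/\beta}\log^C(3/\varepsilon)$.*

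*Proof.* See Appendix A.3. □

The improvement over Proposition 3.2 comes from a trade-off. A sample path whose power is spread over $r$ frequencies takes about $r$ numbers to describe. After averaging over translations, however, its contribution to $F_\mu$ has squared norm at most $1/r$. A mixture of such paths is therefore approximated by $1/(r\varepsilon^2)$ of them, and the total cost does not depend on $r$.

The lower bound in (1) uses sums of $N$ plane waves whose frequencies add up to zero. Translations preserve the sum of their phases, so a stationary prior can store one unknown bit in every such $N$-tuple.

## 5 Gaussian Predictions and Unbounded Priors

Conditional and Gaussian neural processes output Gaussian distributions, with diagonal and full covariance respectively. The rates carry over to both.

**Corollary 5.1** (Conditional and Gaussian neural processes). *Replace the predictions of $\hat\pi$ in Theorem 3.1 or 4.1 by moment-matched Gaussians, with diagonal or full covariance. The expected excess of $\mathcal L_\mu$ over the best predictions of that form obeys the same upper bounds, multiplied by $CN^2$. So does the mean squared error of the mean map. If $n=N-1$, the lower bounds of Theorem 4.1 also hold for the mean squared error of the mean map.*

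*Proof.* See Appendix A.4. □

In total variation, boundedness can be dropped. The next result includes stationary Gaussian processes with Hölder kernels, and finite mixtures of these with the sawtooth.

**Corollary 5.2** (Sub-Gaussian priors). *In the definition of $\mathcal F_{\rm st}$, replace $|f|\le B$ by $\mathbb P(|f(0)|>t)\le2e^{-t^2/B^2}$ for all $t>0$. For every $\lambda$, there is a translation-equivariant estimator whose predictions have expected total variation error at most*
$$C\log^N(2dLM)\big(M^{-1/6}+(d/(\beta M))^{1/4}\big),$$
*where $C$ depends only on $B$ and $N$.*

*Proof.* See Appendix A.4. □

## 6 Conclusion

For tasks of a fixed size, translation equivariance removes the curse of dimensionality from learning a posterior prediction map. The gain is far larger than counting dimensions predicts, and Theorem 4.1 gives its exact exponent.

The results have limitations. They compare classes of priors, so they do not say that a non-convolutional architecture must fail on stationary data. The finite families are large and are obtained non-constructively, and we make no claim about gradient descent. We have also assumed that the noise level and the input distribution are known.

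Two questions remain. For arbitrary input distributions, the best exponent valid in all dimensions lies between $\frac13$ and $\frac12$, and we do not know its value. We also do not know whether minimising $\mathcal L_M$ over *all* stationary priors in the class attains our rates.

# A | Proofs

## A.1 Proofs for Section 2

We use three standard facts throughout.

- A ball of radius $\rho$ in $\mathbb R^k$ contains an $\varepsilon$-net of size at most $(1+2\rho/\varepsilon)^k$.
- (*Maurey's lemma.*) If $X$ is a random element of a separable Hilbert space and $\mathbb E\|X\|^2\le\rho^2$, then some average of $r$ values of $X$ is within $\rho/\sqrt r$ of $\mathbb E[X]$. Indeed, this bounds the root mean squared error of an i.i.d. average.
- If $\|u\|,\|v\|\le1$, then $\|u^{\otimes N}-v^{\otimes N}\|\le N\|u-v\|$.

Hilbert spaces are complexified where needed.

**Lemma A.1.** *The map $\Phi$ is entire, with $\|\Phi(z)\|\le1$ for $|z|\le2B+1$. On $[-B,B]$, it is $1$-Lipschitz and, for every $m\ge1$, within $2^{1-m}$ of an $m$-dimensional space of real functions. For any two priors bounded by $B$,*
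$$\mathbb E_{\mathbf x}\big[\chi^2\big(p_\mu(\,\cdot\mid\mathbf x),p_{\mu'}(\,\cdot\mid\mathbf x)\big)\big]\le\Lambda^{2N}\|F_\mu-F_{\mu'}\|^2.\tag{A.1}$$

*Proof.* For $z=u+iv$ and real $b$,
$$\int\frac{|\phi(y-z)|^2}{\phi(y-b)}\,\mathrm dy=e^{v^2+(u-b)^2}.$$
Since $1/\nu(y)\le1/\phi(y-B)+1/\phi(y+B)$, we find $\|\phi(\,\cdot-z)\|^2\le2e^{(|z|+B)^2}$. This gives the norm bound, and a locally bounded, pointwise holomorphic map into $\mathbb H$ is holomorphic. Cauchy's estimates give the Lipschitz bound. They also bound the remainder after $m$ Taylor terms at zero by $\sum_{l\ge m}2^{-l}$. Finally, (A.1) holds because $p_{\mu'}(\,\cdot\mid\mathbf x)\ge\nu^{\otimes N}$. □

**Proof of Proposition 2.5.** *Step 1: the family.* Cover the embeddings by $e^{H(\mathcal G,\varepsilon)}$ balls of radius $\varepsilon$, and choose one prior of $\mathcal G$ in each.

If $\mathcal G\subseteq\mathcal F_{\rm st}$, modify every chosen prior $\mu$ as follows. Let $R=2d/\varepsilon$, let $f^R$ be the periodic extension of $f|_{[0,R)^d}$, and set
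$$X(\mathbf x)=R^{-d}\int_{[0,R)^d}\bigotimes_{i=1}^N\Phi(f^R(x_i+t))\,\mathrm dt .$$
For $t\in[0,R-1)^d$, the integrand has expectation $F_\mu(\mathbf x)$ by stationarity. Hence $\|\mathbb E[X]-F_\mu\|\le2d/R=\varepsilon$. By Maurey's lemma, an average of $\lceil\varepsilon^{-2}\rceil$ values of $X$ is within $2\varepsilon$ of $F_\mu$. This average is the embedding of a prior as in Model 2.3, which we use in place of $\mu$.

Let $\mathcal Q$ consist of the resulting posterior prediction maps. Fix $\mu\in\mathcal G$. Its embedding is within $4\varepsilon$ of that of a prior in the family. By (A.1), $\mathrm{KL}\le\chi^2$, and the chain rule, some $\pi^*\in\mathcal Q$ has $\mathcal L_\mu(\pi^*)\le16\Lambda^{2N}\varepsilon^2$.

*Step 2: Hellinger risk.* Abbreviate the predictive densities to $p_\mu$ and $q_\pi$. Let $\mathsf h(\pi)=\frac12\mathbb E\int(\sqrt{p_\mu}-\sqrt{q_\pi})^2$, and let $\ell(\pi)$ be the sum of $\log(p_\mu/q_\pi)$ over the training tasks. Then
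$$\mathbb E[e^{-\ell(\pi)/2}]=(1-\mathsf h(\pi))^M\le e^{-M\mathsf h(\pi)}.$$
Summing over $\mathcal Q$ and applying Jensen's inequality gives $\mathbb E[M\mathsf h(\hat\pi)-\frac12\ell(\hat\pi)]\le\log|\mathcal Q|$. Since $\ell(\hat\pi)\le\ell(\pi^*)$,
$$\mathbb E[\mathsf h(\hat\pi)]\le\tfrac12\mathcal L_\mu(\pi^*)+M^{-1}\log|\mathcal Q| .$$

*Step 3: Kullback–Leibler risk.* For $r>0$,
$$r\log r-r+1\le(2+\log_+r)(\sqrt r-1)^2.$$
For $r=s^2\le1$, this is $\log s\le\frac32-\frac2s+\frac1{2s^2}$, which follows by differentiation. For $r=(1+u)^2\ge1$, it follows from $\log(1+u)\le u-u^2/(2+2u)$.

Apply the inequality to $r=p_\mu/q_\pi$. For $\tau\ge0$, we have $\log_+r\le\tau+re^{-\tau}\mathbb 1(r>1)$, and $(\sqrt{p_\mu}-\sqrt{q_\pi})^2\le p_\mu$ when $r>1$. Both predictive densities are Gaussian mixtures with means in $[-B,B]^{N-n}$, so $\int p_\mu^2/q_\pi\le\Lambda^{2N}$. Therefore
$$\mathcal L_\mu(\pi)\le2(2+\tau)\mathsf h(\pi)+e^{-\tau}\Lambda^{2N}.$$
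Take $\tau=\log(M\Lambda^{2N})$. □

## A.2 Proofs for Section 3

Both entropy bounds start with the same reduction. Given $\varepsilon$, let $m=\lceil\log_2(2N/\varepsilon)\rceil$. Let $G(x)\in\mathbb R^m$ be the orthogonal projection of $\Phi(f(x))$ onto the space of Lemma A.1. With $F'(\mathbf x)=\mathbb E[\bigotimes_iG(x_i)]$,
$$\|G(x)\|\le1,\qquad\|G(x)-G(x')\|\le|f(x)-f(x')|,\qquad\|F'-F_\mu\|\le\varepsilon.\tag{A.2}$$

**Proof of Proposition 3.2.** View $G$ as a random element of the unit ball of $\mathbb K=L^2(\lambda;\mathbb C^m)$, so $F'=\mathbb E[G^{\otimes N}]$. Put $\delta=\varepsilon/\sqrt N$, $r=\lceil\delta^{-2}\rceil$, and $\ell=\log(2dLN/\varepsilon)$. Write $e_\omega(x)=e^{i\omega\cdot x}$.

*Step 1: spectral measures.* Every coordinate $G_l$ is stationary and mean-square continuous. By Bochner's theorem, there are finite measures $S_l$ with
$$\mathbb E[G_l(x)G_l(x')]=\int e_\omega(x-x')\,S_l(\mathrm d\omega).$$
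Their sum $S$ has mass at most one. By (A.2), $2\int(1-\cos u\omega_c)\,\mathrm dS\le L^2u^{2\beta}$ for every coordinate $c$ and $u>0$. Averaging over $u\in[0,2/\Omega]$ gives $S(|\omega_c|>\Omega)\le L^2(2/\Omega)^{2\beta}$. Hence
$$S(\|\omega\|_\infty>\Omega)\le\delta^2\qquad\text{for}\qquad\Omega=2(dL^2/\delta^2)^{1/(2\beta)} .$$
Let $\Gamma=(\delta/d)\mathbb Z^d\cap[-\Omega,\Omega]^d$. Then $\log|\Gamma|\le Cd\beta^{-1}\ell$. Rounding $\omega\in[-\Omega,\Omega]^d$ to $\Gamma$ changes $e_\omega$ by at most $\delta$ on $[0,1]^d$.

*Step 2: one variable.* Let $Y=G^{\otimes(N-1)}$, so $\|Y\|\le1$. The assignment $(\omega\mapsto e_\omega(x))\mapsto G_l(x)$ extends to a linear isometry $I_l\colon L^2(S_l)\to L^2(\mathbb P)$. For each coordinate $Y_\alpha$ of $Y$ in an orthonormal basis, the functional $u\mapsto\mathbb E[I_l(u)Y_\alpha]$ has norm at most $\|Y_\alpha\|_{L^2}$. The Riesz representation theorem thus gives a $\mathbb K^{\otimes(N-1)}$-valued function $\varphi_l$ such that
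$$\mathbb E[G_l\otimes Y]=\int e_\omega\otimes\varphi_l(\omega)\,S_l(\mathrm d\omega),\qquad\int\|\varphi_l\|^2\,\mathrm dS_l\le1 .$$

Let $s_l=S_l(\mathbb R^d)$, and ignore coordinates with $s_l=0$. We approximate the integral in three stages.

- Discard $\|\omega\|_\infty>\Omega$. By Cauchy–Schwarz, this costs at most $S_l(\|\omega\|_\infty>\Omega)^{1/2}$.
- Round the frequency in $e_\omega$ to $\Gamma$. This costs at most $\delta\sqrt{s_l}$.
- Apply Maurey's lemma to $s_l$ times the resulting integrand, with $r$ draws from $S_l/s_l$. The second moment is at most $s_l$, so this costs at most $\delta\sqrt{s_l}$.

Let $V_l\subseteq L^2(\lambda)$ be the span of the sampled exponentials, and let $P$ be the orthogonal projection of $\mathbb K$ onto $V=V_1\oplus\dots\oplus V_m$. Combining the errors over $l$ in the Euclidean norm,
$$\big\|\big((I-P)\otimes I^{\otimes(N-1)}\big)F'\big\|\le3\delta .$$

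*Step 3: all variables.* Since $F'$ is symmetric, the same bound holds with $I-P$ in any of the $N$ positions. These $N$ projections commute, so their sum dominates $I-P^{\otimes N}$. Hence $\|F'-P^{\otimes N}F'\|\le3\sqrt N\delta=3\varepsilon$.

*Step 4: counting.* There are at most $|\Gamma|^{mr}$ choices of $V$, after padding each sample to length $r$. Given $V$, take an $(\varepsilon/N)$-net of its unit ball of size at most $(3N/\varepsilon)^{2mr}$. We have $P^{\otimes N}F'=\mathbb E[(PG)^{\otimes N}]$. By Maurey's lemma, this is within $2\varepsilon$ of an average of $\lceil\varepsilon^{-2}\rceil$ tensors $v^{\otimes N}$ with $v$ in the net. Altogether,
$$H(\mathcal F_{\rm st},6\varepsilon)\le mr\log|\Gamma|+2mr\lceil\varepsilon^{-2}\rceil\log(3N/\varepsilon)\le CNm\ell\,\big(d\beta^{-1}\varepsilon^{-2}+\varepsilon^{-4}\big),$$
with $C$ absolute. Use $m\le C\ell$ and rescale $\varepsilon$. □

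**Proof of Theorem 3.1.** Let $\varepsilon^2=M^{-1/3}\vee\sqrt{d/(\beta M)}$. If $\varepsilon\le1$, combine Propositions 2.5 and 3.2. Otherwise, the zero template suffices, since its objective is at most $NB^2/2$. □

For all lower bounds, we may assume that $n=N-1$. Indeed, by the chain rule, $\mathcal L_\mu(\hat\pi)$ is at least the expected divergence between the conditional laws of $y_N$ given $\mathbf x$ and $\mathbf y_{1:N-1}$.

**Proof of Proposition 3.3.** (1): The hyperplanes $\{x_c=\frac12\}$, $c=1,\dots,d$, divide $\mathbb R^d$ into $2^d$ orthants. Give these independent fair signs, let $\theta(x)$ be the sign of the orthant containing $x$, and set
$$f_\theta(x)=B\,\theta(x)\min\big(1,\,8d\min_c|x_c-\tfrac12|\big).$$
This function is $8dB$-Lipschitz, so the point mass at $f_\theta$ is in $\mathcal F$. With probability at least $\frac34\cdot\frac12$, the test target has $|f_\theta|=B$ and shares its orthant with no other training or test input. Its sign is then independent of everything that the predictor sees. The conditional expected loss is therefore at least the Jensen–Shannon divergence between $\mathcal N(B,1)$ and $\mathcal N(-B,1)$, which is positive.

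(2): Draw $k_1,\dots,k_{2M}$ independently and uniformly from $\{0,1\}^d\setminus\{0\}$. Given these, consider the prior $f(x)=B\cos(2\pi k_j\cdot x+U)$, with the index $j$ and phase $U$ uniform. It lies in $\mathcal F_{\rm st}$. Let $\operatorname{ent}$ denote differential entropy, let $\bar\phi$ be the density of a single output, and put $\kappa=\operatorname{ent}(\bar\phi)-\operatorname{ent}(\phi)>0$. The risk, averaged over the frequencies, is the expected log-loss of the estimator minus that of the Bayes predictor.

By exchangeability, the Bayes log-loss is at most $N^{-1}\operatorname{ent}(\mathbf y\mid\mathbf x,k_{1:2M})$. Given also $j$, the vector $f(\mathbf x)$ lies in a two-dimensional space and has squared norm at most $NB^2$. By the capacity formula for a Gaussian channel, the Bayes log-loss is thus at most
$$\operatorname{ent}(\phi)+N^{-1}\big(\log(2M)+\log(1+NB^2)\big).$$

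Now condition on the indices of all tasks. The expected log-loss of the estimator is always at least $\operatorname{ent}(\phi)$. With probability at least $\frac12$, the test index is new. The test task is then independent of the training tasks and has a uniformly random frequency. Call its density $p_*$. In this case, the expected log-loss is at least
$$\operatorname{ent}(\bar\phi)-I(y_N;\mathbf y_{1:N-1}\mid\mathbf x)\ge\operatorname{ent}(\bar\phi)-\zeta,\qquad\zeta=\mathbb E_{\mathbf x}\big[\chi^2(p_*(\,\cdot\mid\mathbf x),\bar\phi^{\otimes N})\big].$$
For independent copies $f,f'$ with uniformly random frequencies $k,k'$,
$$1+\zeta=\mathbb E_{f,f'}\bigg[\Big(\mathbb E_x\int\frac{\phi(y-f(x))\,\phi(y-f'(x))}{\bar\phi(y)}\,\mathrm dy\Big)^N\bigg].$$
If $k\ne k'$, the two vectors are linearly independent. Then $k\cdot x$ and $k'\cdot x$ are independent and uniform modulo one, and the inner expression equals one. If $k=k'$, it is at most $\Lambda^2$. So $\zeta\le\Lambda^{2N}/(2^d-1)\le\kappa/4$ when $d\ge CN$.

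The risk is therefore at least $\frac38\kappa-N^{-1}(\log(2M)+\log(1+NB^2))$. Under the hypotheses, this is at least $\kappa/4$. □

## A.3 Proofs for Section 4

Let $\mathbb T=(\mathbb R/5\mathbb Z)^d$ carry the uniform probability measure, and index its characters by $\mathbb Z^d$. For $u_1,\dots,u_N\in L^2(\mathbb T;\mathbb C^m)$, define the multilinear map
$$T(u_1,\dots,u_N)(\mathbf x)=\int_{\mathbb T}u_1(x_1+t)\otimes\dots\otimes u_N(x_N+t)\,\mathrm dt .$$
Its Fourier coefficient at $(k_1,\dots,k_N)$ is $\bigotimes_i\hat u_i(k_i)$ if $\sum_ik_i=0$, and zero otherwise. Any one frequency is determined by the others, so, for every $l$,
$$\|T(u_1,\dots,u_N)\|_{L^2(\mathbb T^N)}\le\max_k\|\hat u_l(k)\|\prod_{i\ne l}\|u_i\|.\tag{A.3}$$

**Lemma A.2.** *Let $\Gamma\subseteq\mathbb Z^d$ be finite. Let $\mathcal A$ consist of all $T(u_1,\dots,u_N)$ such that every $u_i$ has norm at most one and frequencies in $\Gamma$. For $\varepsilon\in(0,1]$,*
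$$H(\operatorname{conv}\mathcal A,\varepsilon)\le C\varepsilon^{-2}\log^3(3/\varepsilon)\big(\log(2|\Gamma|)+m\log(3/\varepsilon)\big).$$

*Proof.* Let $u_i^{(s)}$ retain the $2^s-1$ Fourier coefficients of $u_i$ of largest norm, so $u_i^{(0)}=0$. Every discarded coefficient has norm at most $2^{-s/2}$. Change one argument at a time and apply (A.3) to find
$$\|T(\mathbf u)-T(\mathbf u^{(s)})\|\le N2^{-s/2},\qquad\|T(\mathbf u^{(s+1)})-T(\mathbf u^{(s)})\|\le N2^{-s/2}.$$
Let $\mathcal A_s$ be the set of all differences $T(\mathbf u^{(s+1)})-T(\mathbf u^{(s)})$. Fix $\delta\in(0,1]$, and let $s_*$ be the least integer with $N2^{-s_*/2}\le\delta$. Every point of $\operatorname{conv}\mathcal A$ is then within $\delta$ of $\sum_{s<s_*}\operatorname{conv}\mathcal A_s$.

An element of $\mathcal A_s$ is a $C$-Lipschitz function of $2N$ polynomials in the unit ball, each with fewer than $2^{s+1}$ nonzero coefficients. Choosing supports and discretising coefficients shows that $\mathcal A_s$ contains a $\delta$-net of log-size at most $C2^sE$, where $E=\log(2|\Gamma|)+m\log(3/\delta)$.

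For $s<s_*$, Maurey's lemma puts every point of $\operatorname{conv}\mathcal A_s$ within $2\delta$ of an average of
$$\lceil N^22^{-s}\delta^{-2}\rceil\le2N^22^{-s}\delta^{-2}$$
net points. The factors $2^s$ cancel, giving $H(\operatorname{conv}\mathcal A_s,2\delta)\le C\delta^{-2}E$. Therefore
$$H\big(\operatorname{conv}\mathcal A,(2s_*+1)\delta\big)\le Cs_*\delta^{-2}E .$$
As $s_*\le C\log(3/\delta)$, the choice $\delta=c\varepsilon/\log(3/\varepsilon)$ finishes the proof. □

**Proof of Proposition 4.2.** By (A.2), it suffices to cover the functions $F'$ at radius $C\varepsilon$ and rescale. Write $\widetilde O$ to hide constants and powers of $\log(3/\varepsilon)$.

*Step 1: from $\mathbb R^d$ to the torus.* Fix a Lipschitz function $\chi\colon\mathbb R^d\to[0,1]$ that equals one on $[0,2]^d$ and vanishes outside $(-1,3)^d$. Set
$$g(x)=\sum_{z\in5\mathbb Z^d}(\chi G)(x-z),\qquad\widetilde F=\mathbb E[T(g,\dots,g)] .$$
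For $\mathbf x\in[0,1]^{dN}$, the points $x_i+t$ cannot meet two different translates $(-1,3)^d+z$. Unfolding the integral and using stationarity,
$$\widetilde F(\mathbf x)=F'(\mathbf x)\cdot5^{-d}\int_{\mathbb R^d}\prod_i\chi(x_i+t)\,\mathrm dt .$$
The last integral is at least one, as is seen by restricting to $t\in[0,1]^d$. So $F'$ is the image of $\widetilde F$ under a fixed bounded linear map, and it suffices to cover the functions $\widetilde F$.

*Step 2: dyadic blocks.* Let $g_0$ be the mean of $g$. For $j\ge1$, let $g_j$ be the part of $g$ with frequencies $2^{j-1}\le\|k\|_\infty<2^j$. Let $v_c$ be the shift by $\frac522^{-j}$ in coordinate $c$. Each of these frequencies satisfies $|e^{2\pi ik\cdot v_c/5}-1|\ge1$ for some $c$. By Parseval's identity,
$$\|g_j\|^2\le\sum_{c=1}^d\|g(\,\cdot+v_c)-g\|^2 .$$
By (A.2) and Assumption 2.1, $\mathbb E\|g(x+v_c)-g(x)\|^p\le C2^{-j\beta p}$ for every $x$. Jensen's inequality then gives $\mathbb E\|g_j\|^p\le C2^{-j\beta p}$. Since also $\|g_j\|\le1$,
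$$\mathbb E\|g_j\|^N\le\mathbb E\|g_j\|^{p\wedge N}\le C2^{-j\beta(p\wedge N)}\qquad\text{for all }j\ge0.$$
For $\mathbf j=(j_1,\dots,j_N)$, put $|\mathbf j|=\sum_ij_i$ and $\xi=2^{|\mathbf j|(N-1)/N}$. By Hölder's inequality,
$$\mathbb E\prod_i\|g_{j_i}\|\le C2^{-|\mathbf j|\beta(p\wedge N)/N}=C\xi^{-\gamma}.\tag{A.4}$$

Decompose $\widetilde F$ into the blocks $\widetilde F_{\mathbf j}=\mathbb E[T(g_{j_1},\dots,g_{j_N})]$. By (A.3) and (A.4), the blocks with $|\mathbf j|>J$ have total norm at most $\varepsilon$, for some integer $J\le C\log(3/\varepsilon)$. We cover each of the remaining blocks at radius $\varepsilon'=\varepsilon/(J+1)^N$. There are at most $(J+1)^N$ of them.

*Step 3: two bounds for every block.* First, the frequencies of $\widetilde F_{\mathbf j}$ sum to zero, so the one with the largest $j_i$ is determined by the rest. Since $\max_ij_i\ge|\mathbf j|/N$, the block lies in a bounded subset of a fixed space of dimension at most $Cm^N\xi^d$. Its entropy is thus $\widetilde O(\xi^d)$.

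Second, normalise the $g_{j_i}$ and use (A.4). This gives $\widetilde F_{\mathbf j}\in C\xi^{-\gamma}\operatorname{conv}\mathcal A$, where $\Gamma=\{k:\|k\|_\infty<2^J\}$. Here we use that $\mathcal A$ is compact, finite dimensional, and contains zero. If $C\xi^{-\gamma}\le\varepsilon'$, the entropy is zero. Otherwise, Lemma A.2 bounds it by $\widetilde O(\xi^{-2\gamma}\varepsilon^{-2})$.

The first claim now follows from
$$\min\big(\xi^d,\ \xi^{-2\gamma}\varepsilon^{-2}\big)\le\varepsilon^{-2d/(d+2\gamma)}.$$

*Step 4: general priors.* Let $p\ge N$. Since $g=G$ on $[0,1]^d$, the function $F'$ is a restriction of $\mathbb E[g^{\otimes N}]$. The proof of (A.4) did not use stationarity, so the block $\mathbb E[\bigotimes_ig_{j_i}]$ has norm at most $C2^{-\beta|\mathbf j|}$. It lies in a space of dimension at most $Cm^N2^{d|\mathbf j|}$. Discard the blocks with $|\mathbf j|>J$ or $C2^{-\beta|\mathbf j|}\le\varepsilon'$. Every other block has dimension, and hence entropy, $\widetilde O(\varepsilon^{-d/\beta})$. □

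**Proof of Theorem 4.1.** For the upper bounds, combine Propositions 2.5 and 4.2, taking $\varepsilon^2$ equal to the stated power of $M$.

*Lower bound in (2).* Restrict to point masses at $\beta$-Hölder functions. The predictor then sees fewer than $(M+1)N$ i.i.d. regression samples. Let $\hat f$ be the median of its prediction, clipped to $[-B,B]$. By Pinsker's inequality, the divergence of $\mathcal N(f(x),1)$ from the prediction is at least $c(\hat f(x)-f(x))^2$.

Now use the classical regression bound (Stone, 1982; Theorem 3.2 and its proof in Györfi et al., 2002). With $k$ samples, uniform design, and standard Gaussian noise, the minimax mean integrated squared error over bounded $\beta$-Hölder functions is at least $ck^{-2\beta/(2\beta+d)}$.

*Lower bound in (1), Step 1: the priors.* For an integer $K\ge1$, let $\mathcal K$ consist of the tuples $\mathbf k=(k_1,\dots,k_N)$ with $k_1,\dots,k_{N-1}\in\{1,\dots,K\}^d$ and $\sum_lk_l=0$. Thus $|\mathcal K|=K^{d(N-1)}$. Let $a_0>0$ be small. The constants in Steps 1 to 3 do not depend on $a_0$. Set
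$$(a,w)=\begin{cases}(a_0K^{-\beta},\,1)&\text{if }p\ge N,\\(a_0,\,K^{-\beta p})&\text{if }p<N,\end{cases}\qquad\eta=\frac{wa^N}{|\mathcal K|}=a_0^NK^{-(N-1)(d+\gamma)} .$$

For $\theta\in\{\pm1\}^{\mathcal K}$, define $\mu_\theta$ as follows. With probability $1-w$, let $f=0$. Otherwise, draw $\mathbf k\in\mathcal K$ uniformly. Draw phases $U\in[0,2\pi)^N$ with density $1+\frac12\theta_{\mathbf k}\cos(\sum_lU_l)$ relative to the uniform law, and let
$$f(x)=f_{\mathbf k,U}(x)=a\sum_{l=1}^N\cos(2\pi k_l\cdot x+U_l).$$
A translation shifts $U$ and preserves $\sum_lU_l$ modulo $2\pi$, so $\mu_\theta$ is stationary. Moreover, $|f|\le Na$ and
$$\|f(x)-f(x')\|_{L^p}\le Cw^{1/p}aK^\beta|x-x'|^\beta=Ca_0|x-x'|^\beta .$$
Hence $\mu_\theta\in\mathcal F_{\rm st}$ for small $a_0$.

*Step 2: neighbours are hard to distinguish.* Suppose that $\theta$ and $\theta'$ differ only at $\mathbf k$. With $\mathbb E_U$ denoting the uniform average,
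$$F_{\mu_\theta}(\mathbf x)-F_{\mu_{\theta'}}(\mathbf x)=\pm\frac w{|\mathcal K|}\,\mathbb E_U\Big[\cos\Big(\sum_lU_l\Big)\bigotimes_i\Phi(f_{\mathbf k,U}(x_i))\Big].$$
The expectation is holomorphic in $a$ and has norm at most one for $|a|\le B/N$. The coefficient of $a^j$ in the tensor product is a trigonometric polynomial in $U$ of total degree at most $j$. For $j<N$, it is orthogonal to $\cos(\sum_lU_l)$. By the Schwarz lemma, the expectation has norm at most $(Na/B)^N$.

By (A.1), the laws of one task under $\theta$ and $\theta'$ have Kullback–Leibler divergence at most $C\eta^2$, and so total variation distance at most $C\eta$. Choose
$$K=\big\lceil M^{1/(2(N-1)(d+\gamma))}\big\rceil .$$
Then $M\eta^2\le a_0^{2N}$. For small $a_0$, the laws of the entire training data are within $\frac12$ in total variation.

*Step 3: neighbours require different predictions.* Let $u$ be either $\sin$ or the identity. Let $\mathbb E_\theta$ average over the test task only, and set
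$$t_\theta=\mathbb E_\theta[u(y_N)\mid\mathbf x,\mathbf y_{1:N-1}],\qquad\psi_{\mathbf k}=e^{-2\pi i\sum_lk_l\cdot x_l}\prod_{l<N}\sin y_l .$$
Since $\mathbb E[\sin y_l\mid f,x_l]=e^{-1/2}\sin f(x_l)$, we have $|t_\theta|\le Na$. Let $\hat t$ be any estimator of $t_\theta$. Clipping only reduces its error, so assume that $|\hat t|\le Na$. Define
$$e_{\mathbf k}(\theta)=\mathbb E_\theta[(\hat t-t_\theta)\psi_{\mathbf k}]=\mathbb E_\theta[\hat t\,\psi_{\mathbf k}]-\mathbb E_\theta[u(y_N)\psi_{\mathbf k}].$$

Hold the training data fixed and flip $\theta_{\mathbf k}$. By Step 2, the first term changes by at most $Ca\eta$. Using $\sin z=z+O(z^3)$, the second term changes by
$$\pm\frac w{|\mathcal K|}\Big(c_u\,\mathbb E_U\Big[\cos\Big(\sum_lU_l\Big)\prod_l\hat f_{\mathbf k,U}(k_l)\Big]+O(a^{N+2})\Big).$$
Here $c_u\ge e^{-N/2}$, and the Fourier coefficients are taken on $[0,1]^d$.

Each $\hat f_{\mathbf k,U}(k_l)$ is $a/2$ times a sum of terms $e^{\pm iU_{l'}}$, one of which is $e^{iU_l}$. On expanding the product, every term therefore contributes a nonnegative amount. The term $e^{i\sum_lU_l}$ alone contributes $\frac12(a/2)^N$. For small $a_0$, we conclude that
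$$|e_{\mathbf k}(\theta)-e_{\mathbf k}(\theta')|\ge c\eta\qquad\text{for all training data.}\tag{A.5}$$

*Step 4: summing over frequencies.* The two laws of the training data have common mass at least $\frac12$. By (A.5), the expectations of $|e_{\mathbf k}(\theta)|^2$ under $\theta$ and of $|e_{\mathbf k}(\theta')|^2$ under $\theta'$ thus sum to at least $c\eta^2$.

For fixed $\theta$, the numbers $e_{\mathbf k}(\theta)$ are distinct Fourier coefficients of
$$\mathbf x\mapsto\mathbb E_\theta\Big[(\hat t-t_\theta)\prod_{l<N}\sin y_l\,\Big|\,\mathbf x\Big].$$
Bessel's inequality gives $\sum_{\mathbf k}|e_{\mathbf k}(\theta)|^2\le\mathbb E_\theta[(\hat t-t_\theta)^2]$. Fix $a_0$, and average over $\theta$ and the training data:
$$\max_\theta\mathbb E[(\hat t-t_\theta)^2]\ge c|\mathcal K|\eta^2\ge cK^{-(N-1)(d+2\gamma)}\ge cM^{-\frac{d+2\gamma}{2d+2\gamma}}.\tag{A.6}$$

Finally, take $u=\sin$, and let $\hat t$ be the mean of $\sin y_N$ under the estimated prediction. Pinsker's inequality gives $\mathcal L_{\mu_\theta}(\hat\pi)\ge\frac12\mathbb E_\theta[(\hat t-t_\theta)^2]$. □

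## A.4 Proofs for Section 5

**Proof of Corollary 5.1.** Let $P$ and $Q$ be the true and estimated predictive laws, with means $\mathbf m_P,\mathbf m_Q$ and covariances $\Sigma_P,\Sigma_Q$. Each is the law of a vector in $[-B,B]^{N-n}$ plus standard Gaussian noise. By Cauchy–Schwarz and $\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2\le\mathrm{KL}(P,Q)$,
$$|\mathbb E_P[u]-\mathbb E_Q[u]|^2\le2\big(\mathbb E_P[u^2]+\mathbb E_Q[u^2]\big)\,\mathrm{KL}(P,Q).$$
Apply this to $u=y_i$ and $u=y_iy_j$ to find
$$\|\mathbf m_P-\mathbf m_Q\|^2+\|\Sigma_P-\Sigma_Q\|_{\rm F}^2\le CN^2\,\mathrm{KL}(P,Q).$$

Let $\mathcal N(P)$ and $\mathcal N(Q)$ be the moment-matched Gaussians, and let $\Delta=\Sigma_P-\Sigma_Q$. The sum of the two divergences between them is
$$\tfrac12\operatorname{tr}\big(\Sigma_P^{-1}\Delta\,\Sigma_Q^{-1}\Delta\big)+\tfrac12(\mathbf m_P-\mathbf m_Q)^{\mathsf T}(\Sigma_P^{-1}+\Sigma_Q^{-1})(\mathbf m_P-\mathbf m_Q).$$
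Both covariances dominate the identity, so this is also at most $CN^2\,\mathrm{KL}(P,Q)$. The excess objective is
$$\mathrm{KL}(P,\mathcal N(Q))-\mathrm{KL}(P,\mathcal N(P))=\mathrm{KL}(\mathcal N(P),\mathcal N(Q)),$$
which proves the upper bounds. The diagonal case is identical.

The lower bounds are (A.6) with $u$ the identity and, for general priors, the regression bound. □

**Proof of Corollary 5.2.** Let $\varepsilon=M^{-1/6}\vee(d/(\beta M))^{1/4}$. We may assume that $\varepsilon\le1$. Let $A=(1+B)\sqrt{2\log(2NM)}$. Clipping $f$ to $[-A,A]$ preserves stationarity and the Hölder condition. It changes the law of a task by at most $1/M$ in total variation.

For the clipped priors, use $\mathbb H=L^2(\mathbb R)$ and $\Phi(a)=\phi(\,\cdot-a)$. On $\mathbb R$, this map has norm at most one and is $1$-Lipschitz. For complex $|z|\le2A$, its norm is at most $e^{2A^2}$. The Taylor argument of Lemma A.1 therefore gives (A.2) with $m\le C(A^2+\log(2N/\varepsilon))$.

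The proof of Proposition 3.2 uses nothing else about $\Phi$. It yields $J$ clipped stationary priors that form a $12\varepsilon$-net, with
$$\log J\le C\log^2(2dLM)\big(\varepsilon^{-4}+d\beta^{-1}\varepsilon^{-2}\big)\le C\log^2(2dLM)\,M\varepsilon^2 .$$
Under a clipped prior, $\mathbf y$ leaves $[-2A,2A]^N$ with probability at most $1/M$. By Cauchy–Schwarz, the task laws of two clipped priors are therefore within $(4A)^{N/2}\|F_\mu-F_{\mu'}\|+1/M$ in total variation.

Given $M$ i.i.d. samples and $J$ candidate laws, the minimum-distance estimator has expected total variation error at most three times that of the best candidate, plus $C\sqrt{\log(2J)/M}$ (Yatracos, 1985; Devroye and Lugosi, 2001). Apply it to the task laws of the net, and output the posterior prediction map of the selected prior. The expected total variation distance between two conditional laws is at most twice that between the joint laws. This gives the stated bound. □
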